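# Minty Min-Max Problems in $\ell_p$-Geometry: Oracle Complexity Depends on the Smaller Player

Claude

*Autonomous unpublished manuscript*

## Abstract

Vyas and Bullins (2026) find $\epsilon$-stationary points of $s^{th}$-order smooth weak Minty operators in $\ell_p$ with $O(\epsilon^{-p/s})$ queries when $2\le p\le s+1$. We study how far this rate can be improved for unconstrained min-max problems with $k$ maximizing variables and arbitrarily many minimizing variables. For all $s\ge1$, $2\le p<\infty$ and $k\ge C\log^2(1/\epsilon)$, we prove a lower bound under the Minty condition for randomized algorithms with derivatives of every order. It matches $\epsilon^{-p/s}$ up to logarithms for $p\le s+1$, and depends on $k$ for larger $p$. For $s=1$ and polylogarithmic $k$ in this range, we give a matching first-order method. The complexity is then $\widetilde\Theta(\epsilon^{-4p/(p+2)})$, whereas the previous upper bound was $O(\epsilon^{-p})$.

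## 1 Introduction

The problem $\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^k}f(x,y)$ is commonly studied through the operator $F=(\nabla_xf,-\nabla_yf)$. Without further structure, finding an approximate stationary point can take exponentially many queries, as Bernasconi et al. (2026) showed on the hypercube. A standard remedy is the Minty variational inequality (MVI), which asks for a point $z^*$ with $\langle F(z),z-z^*\rangle\ge0$ for all $z$.

Under this condition, Diakonikolas et al. (2021) reach $\|F(z)\|_{p^*}\le\epsilon$ with $O(\epsilon^{-p})$ queries for Lipschitz operators in $\ell_p$, $p\ge2$. Vyas and Bullins (2026, Theorem 3.3) obtain $O(\epsilon^{-p/s})$ under $s^{th}$-order smoothness and a weaker condition, provided that $p\le s+1$. Both analyses treat $F$ as an arbitrary operator, and both exponents grow linearly with $p$.

Minimization behaves differently. When $k=0$, descent on $f$ gives $O(\epsilon^{-(s+1)/s})$ for every $p$. The two rates meet at $p=s+1$, exactly where the range of Vyas and Bullins ends. We ask which rate governs min-max problems past that point, and find that the answer can lie strictly between them.

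### 1.1 Our Contributions

Let $L$ be the smoothness constant, let $D$ bound $\|z^*\|_p$, and put $N=D(L/\epsilon)^{1/s}$. Constants may depend on $s$ and $p$, and tildes hide logarithmic factors.

**Lower bound for every order.** For $2\le p<\infty$ and $k\ge C\log^2N$, randomized algorithms need
$$\widetilde\Omega\big(N^{p\beta}\min\{k,N^p\}^{1-\beta}\big),\qquad \beta=\min\Big\{1,\frac{(s+1)^2}{ps+s+1}\Big\},$$
queries under the MVI condition (Theorem 3.1). We have $\beta=1$ precisely when $p\le s+1$. Throughout its range, the rate of Vyas and Bullins is therefore optimal up to logarithms, even for min-max problems with $O(\log^2N)$ maximizing variables.

**A matching first-order method.** For $s=1$ and a Euclidean maximizing player of any dimension, we give a randomized method that uses $\widetilde O(N^{4p/(p+2)})$ evaluations of $F$. It allows a weak-MVI parameter $\rho\le1/(12L)$ (Theorem 4.1). If both players are measured in $\ell_p$ and $\rho=0$, the same rate holds for polylogarithmic $k$ (Corollary 4.2). The exponent stays below $4$ for every $p$.

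| | $k=0$ | polylogarithmic $k\ge C\log^2N$ | $k\ge N^p$ |
|---|---|---|---|
| $s=1$, previous | $O(N^2)$ | $O(N^p)$ | $O(N^p)$ |
| $s=1$, this paper | $O(N^2)$ | $\widetilde\Theta(N^{4p/(p+2)})$ | $\widetilde\Theta(N^p)$ |
| $s\ge2$, this paper | $O(N^{s+1})$ | $\widetilde\Omega(N^{p(s+1)^2/(ps+s+1)})$ | $\widetilde\Theta(N^p)$ |

*Table 1: Query complexity under the MVI condition for $s+1<p<\infty$.*

### 1.2 Additional Related Works

In Euclidean space, Lin and Jordan (2024) obtain $O(\epsilon^{-2/s})$ under the Minty condition. For Euclidean monotone problems the optimal exponent is now known to be $2/(3s-1)$ (Zhang et al., 2026), also for convex-concave objectives (Li et al., 2026). We are not aware of an earlier bound that distinguishes Minty problems in $\ell_p$ by the size of one player.

Our lower bound uses a smoothed minimum of shifted coordinates, as in Guzmán and Nemirovski (2015), and a hidden-chain argument, as in Carmon et al. (2020). It also needs a small min-max instance that is very hard. Bernasconi et al. (2026) established such hardness, and we give a direct construction with the additional properties needed here.

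Our algorithm couples gradient and mirror steps (Allen-Zhu and Orecchia, 2017). Such couplings accelerate quasar-convex minimization in $\ell_2$ (Hinder et al., 2020) and in $\ell_p$ (Lezane et al., 2024). The random interpolation that replaces their line search comes from continuized acceleration (Even et al., 2021; Wang and Wibisono, 2023); see also Zhang and Cutkosky (2024).

## 2 Preliminaries

Fix an integer $s\ge1$ and $p\in[2,\infty)$, and let $p^*=p/(p-1)$. We write $z=(x,y)$, and $\mathcal T_{s-1}(\cdot\,;z)$ for the Taylor polynomial of $F$ of degree $s-1$ at $z$. The Bregman divergence of $\|\cdot\|_p^p$ is denoted by $\omega$. A point is *$\epsilon$-stationary* if $\|F(z)\|_{p^*}\le\epsilon$. We use the assumptions of Vyas and Bullins (2026).

**Assumption 1 (Weak-MVI).** There is $z^*$ with $F(z^*)=0$ and $\|z^*\|_p\le D$ such that, for all $z$,
$$\langle F(z),z-z^*\rangle\ge-\tfrac\rho2\|F(z)\|_{p^*}^{(s+1)/s}.\tag{A1}$$
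The case $\rho=0$ is the MVI condition.

**Assumption 2 (Smoothness).** For all $z,z'$,
$$\|F(z')-\mathcal T_{s-1}(z';z)\|_{p^*}\le\tfrac L{s!}\|z'-z\|_p^s.\tag{A2}$$

**Definition 2.1 (Query complexity).** A query at $z$ returns $f(z)$ and all derivatives of $f$ that exist at $z$. Consider all $f$ with at most $k$ maximizing variables that satisfy (A2) and (A1) with $\rho=0$. We let $\mathcal Q_{s,p}(k,N)$ be the least number of queries with which a randomized algorithm finds an $\epsilon$-stationary point of each such $f$ with probability at least $1/2$.

Rescaling $f$ and its argument shows that $L,D,\epsilon$ enter only through $N$. A lower bound for $\rho=0$ holds for every $\rho\ge0$. Replacing $f$ by $-f$ exchanges the players, so $k$ may be the dimension of either one.

## 3 Lower Bounds in $\ell_p$-Geometry

**Theorem 3.1.** For $s\ge1$ and $2\le p<\infty$ there is a constant $C$ such that, for $N\ge C$ and $k\ge C\log^2N$,
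$$\mathcal Q_{s,p}(k,N)\ge\frac{N^{p\beta}\min\{k,N^p\}^{1-\beta}}{\log^CN},\qquad\beta=\min\Big\{1,\frac{(s+1)^2}{ps+s+1}\Big\}.$$

*Proof (Sketch).* The instance has two parts. The *main part* satisfies $\langle F(z),z-z^*\rangle\ge1/2$ until $T$ secrets have been uncovered in order, although its gradient may be tiny. The *guard* keeps the gradient large for $T$ queries. It violates the MVI condition only by a polylogarithmic amount, which a multiple of the main part absorbs.

The main part is a binary tree. Each leaf hides $n$ secrets in coordinates of size $n^{s/(s+1)}$ and lowers $f$ by about one. The lower levels concatenate $B$ leaves, so $f$ falls by about $B$. Smoothness then calls for a coordinate of size $B^{1/(s+1)}$. The upper levels concatenate $K\lesssim k$ such groups, and maximizing variables raise $f$ again between groups. Up to logarithms,
$$T=nBK,\qquad \|z^*\|_p^p\approx\max\{n^{sp/(s+1)}T,\ KB^{p/(s+1)}\}.$$
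Maximizing $T$ subject to $\|z^*\|_p\le N$ gives the bound. Appendix A contains the full proof. ∎

For comparison, we record two upper bounds that follow from standard arguments (Appendix B.3).

**Proposition 3.2.** For $s\ge1$, $2\le p<\infty$ and $N\ge1$, we have $\mathcal Q_{s,p}(k,N)=O(N^p)$ for every $k$, and $\mathcal Q_{s,p}(0,N)=O(N^{s+1})$.

Theorem 3.1 is thus tight up to logarithms when $p\le s+1$ or $k\ge N^p$. For $p>s+1$ we have $s+1<p\beta<p$. In that regime, $O(\log^2N)$ maximizing variables already make the problem polynomially harder than minimization.

## 4 Upper Bounds in $\ell_p\times\ell_2$-Geometry

We next show that the intermediate exponent is attained when $s=1$. Define
$$\|(x,y)\|_{p,2}=(\|x\|_p^2+\|y\|_2^2)^{1/2},$$
whose dual norm is $\|\cdot\|_{p^*,2}$. The algorithm is written for $L=1$ and is applied to $f/L$ in general.

> **Algorithm 1.** Input: $T,D,p$.
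>
> Initialize $x_0=w_0=0$ and $v_0=0$. Set $\lambda=6p$, $\theta=T^{1/p-1/2}/(4\lambda)$, $\eta=\theta/200$ and $I=\lceil\log_4(T/\eta)\rceil$.
>
> For $t=0,\dots,T-1$:
> 1. Draw $\tau_t\sim\mathrm{Exp}(1)$ and set $\xi_t=w_t+e^{-\theta\tau_t}(x_t-w_t)$.
> 2. Starting from $y=v_t$, apply $y\leftarrow v_t+\frac12\nabla_yf(\xi_t,y)$ a total of $I$ times. Call the result $y_t$, and let $(\tilde a_t,\tilde b_t)=\nabla f(\xi_t,y_t)$.
> 3. $x_{t+1}=\arg\min_x\ \langle\tilde a_t,x\rangle+\frac\lambda2\|x-\xi_t\|_p^2$.
> 4. $w_{t+1}=\arg\min_{\|w\|_p\le D}\ \theta\langle\tilde a_t,w\rangle+D^{2-p}\omega(w,w_t)$.
> 5. Let $v_{t+1}$ be the Euclidean projection of $v_t+\eta\tilde b_t$ onto $\{\|v\|_2\le D\}$.
>
> Return the point $z_{\rm out}=(\xi_t,y_t)$ with the smallest $\|F\|_{p^*,2}$.

**Theorem 4.1.** Let $s=1$ and $2\le p<\infty$. Suppose that (A1) and (A2) hold in the norms $\|\cdot\|_{p,2}$ and $\|\cdot\|_{p^*,2}$, with $\rho\le1/(12L)$. Algorithm 1 makes $O(T\log(pT))$ evaluations of $F$, and for an absolute constant $C$,
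$$\mathbb E\|F(z_{\rm out})\|_{p^*,2}^2\le C\,pL^2D^2\,T^{-\frac12-\frac1p}.$$

*Proof (Sketch).* Step 2 computes a proximal response of the maximizing player. This turns (A1) into an inequality with a positive margin for a smooth envelope of $f$. Because $v_t$ moves slowly, descent on the envelope keeps the $x$-gradients small on average. The mirror step consequently has much smaller regret than it would against a general operator. Appendix B contains the full proof. ∎

**Corollary 4.2.** Let $s=1$, $2\le p<\infty$ and $N\ge2$. Suppose that (A1) and (A2) hold in $\ell_p$, with $\rho\le(k+1)^{2/p-1}/(12L)$. Then
$$\widetilde O\big((k+1)^{4(p-2)/(p+2)}N^{4p/(p+2)}\big)$$
evaluations of $F$ give an $\epsilon$-stationary point with probability at least $1/2$. In particular, $\mathcal Q_{1,p}(k,N)=\widetilde\Theta(N^{4p/(p+2)})$ for polylogarithmic $k\ge C\log^2N$.

*Proof.* Put $\kappa=(k+1)^{1/2-1/p}$. Comparing norms of the vector $(\|x\|_p,y_1,\dots,y_k)$ gives $\|z\|_p\le\|z\|_{p,2}\le\kappa\|z\|_p$. By duality, $\|g\|_{p^*,2}\le\|g\|_{p^*}\le\kappa\|g\|_{p^*,2}$. Theorem 4.1 therefore applies with parameters $L$, $\kappa D$ and $\kappa^2\rho$. By Markov's inequality, $T=O((\kappa^2N)^{4p/(p+2)})$ suffices for accuracy $\epsilon/\kappa$. The lower bound is Theorem 3.1 with $\beta=4/(p+2)$. ∎

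Applying the same norm comparison to the hard instance with $k=O(\log^2N)$ shows that Theorem 4.1 is also optimal up to logarithms.

## 5 Conclusion

For $p\le s+1$, min-max structure cannot improve the exponent $p/s$, even with polylogarithmically many maximizing variables. For $s=1$ and $p>2$, the optimal exponent is $p$ when both players are large, and $4p/(p+2)$ when one has polylogarithmic dimension at least $C\log^2N$.

Several cases with $p>s+1$ remain open. We have no matching upper bound for $s\ge2$ and small $k$. For $s=1$, our bounds differ in their polynomial dependence on $k$. The lower bound also does not cover $1\le k<C\log^2N$.

# Appendix

## A Proofs for the Lower Bound

Here $C$ denotes constants that depend only on $s$ and $p$. Fix an integer $r\ge\max\{p,s+2\}$. We write $\|\nabla^jg\|$ for the supremum, over all points, of the norm of $\nabla^jg$ as a $j$-linear form on $\ell_r$. Since $\|\cdot\|_r\le\|\cdot\|_p$, the bound $\|\nabla^{s+1}f\|\le L$ implies (A2).

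### A.1 Building blocks

Fix a nondecreasing $C^\infty$ function $\alpha$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a vector $v$ of any dimension, let
$$H(v)=\Big(1+\sum_i(v_i)_+^r\Big)^{1/r}-1,\qquad\gamma=2^{1/r}-1.$$

**Lemma A.1.** The function $H$ is $C^{s+1}$, convex and nondecreasing in each coordinate, and $\|\nabla^jH\|\le C$ for $1\le j\le s+1$. If $\max_iv_i\ge1$, then $H(v)\ge\gamma$ and $\|\nabla H(v)\|_1\ge1/2$.

*Proof.* Convexity and monotonicity follow from $1+H=\|(1,v_+)\|_r$. Let $U=1+\|v_+\|_r^r$, which is $C^{s+1}$. By Hölder's inequality, its $j^{th}$ derivative at $v$ has norm at most $r^jU^{1-j/r}$. Each term of $\nabla^j(U^{1/r})$ is a constant times $U^{1/r-l}$ times $l$ derivatives of $U$ of total order $j$. Its norm is thus at most $CU^{(1-j)/r}\le C$.

If $\max_i v_i\ge1$, then $U\ge2$. Hence $H\ge\gamma$ and $\|\nabla H\|_1\ge\|\nabla H\|_{r^*}=(1-1/U)^{1/r^*}\ge1/2$. ∎

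For $\xi\in\mathbb R^n$, define
$$Q_l(\xi)=1-\alpha\Big(\gamma^{-1}H\big((4n(l-\xi_i-i/n))_{i\le n}\big)\Big),\qquad M(\xi)=\int_{-8}^4Q_l(\xi)\,dl.$$

**Lemma A.2.**

(a) $M$ takes values in $[0,12]$ and is nondecreasing in each coordinate, with $\partial_iM=0$ when $\xi_i\ge4$. Also, $\|\nabla^jM\|\le Cn^{j-1}$ for $1\le j\le s+1$.

(b) If all $\xi_i\ge-8$ and $\xi_n\le2$, then $\sum_i\partial_iM=1$.

(c) If $|\xi_j|\le1/(4n)$ for all $j\ge i$, then deleting the arguments of $H$ with index $j>i$ does not change $M$ near $\xi$.

*Proof.* Put $\mu=\min_i(\xi_i+i/n)$. Then $Q_l=1$ for $l\le\mu$, and $Q_l=0$ for $l\ge\mu+1/(4n)$. The $j^{th}$ derivative of $Q_l$ has norm at most $Cn^j$ and vanishes for $l$ outside $[\mu,\mu+1/(4n)]$. This proves the derivative bound. The rest of (a) follows from the definition.

For (b), the identity $\sum_i\partial_{\xi_i}Q_l=-\partial_lQ_l$ gives $\sum_i\partial_iM=Q_{-8}-Q_4$. This equals $1$ because $-8<\mu\le3$.

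For (c), an argument with index $j>i$ is positive only if $l>\xi_i+i/n+1/(2n)$. The $i^{th}$ argument then exceeds $2$, so $Q_l=0$ with or without the deletion. Since exceeding $1$ suffices, this remains true near $\xi$. ∎

### A.2 Functions built on trees

A *key* is a vector of $m$ variables, of either min type or max type. A *slot* is a single variable of min type. In this subsection all these variables are independent, and $c\in[0,1]$ is a further parameter. For keys $t,u$, let
$$A_i(t)=\prod_{j=1}^m\alpha(t_j-i)\quad(i=1,2,3),\qquad S(t)=\sum_{j=1}^m\int_{-\infty}^{t_j}\alpha(\tau+9)\,\alpha(5-\tau)\,d\tau,$$
and let $Z(t,u)=S(t)+14m-S(u)$. Thus $A_i(t)=0$ if $\min t\le i$, and $A_i(t)=1$ if $\min t\ge i+1$. Moreover, $0\le S\le14m$ and $0\le Z\le28m$, and $\partial_jS=1$ when $t_j\in[-8,4]$.

Take a complete binary tree whose leaves have height $0$. Every internal node owns a min key $t$. It is either a *sum node* or a *saddle node*, and a saddle node also owns a max key $u$. Nodes of equal height have the same type.

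Every node also has an *exit key*, of min type. The root has a separate key for this purpose. A left child uses the key $t$ of its parent, and a right child uses the exit key of its parent.

We now attach a function $P$ to each node and a number $\Delta_h$ to each height, starting from $\Delta_0=26m$. A leaf with exit key $e$ is of one of two kinds:

- A *short leaf* has $P=S(e)$.
- A *long leaf* owns slots $\xi_1,\dots,\xi_n$ and has $P=c\,\big(M(\xi)+\alpha(\xi_n-1)S(e)\big)$.

At an internal node of height $h$, let $P_L,P_R$ be the functions of the children, and put
$$\bar P_L=(1-A_2(t))P_L+A_2(t)\Delta_{h-1}.$$
At a sum node, set $\Delta_h=2\Delta_{h-1}+14m$ and
$$P=\bar P_L+A_3(t)P_R+A_1(t)S(t).$$
At a saddle node, set $\Delta_h=\Delta_{h-1}+56m$ and
$$P=(1-A_2(u))\bar P_L+A_2(u)A_3(t)P_R+(A_1(t)+A_1(u))Z(t,u)+28m(1-A_1(u)).$$

**Lemma A.3.** Let $P$ belong to a node of height $h$ with exit key $e$.

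(a) We have $0\le P\le\Delta_h$. The function $P$ is nondecreasing in $c$ and in each min variable, and nonincreasing in each max variable. Its partial derivative vanishes in any variable that is at least $5$, and in any key entry that is at most $-9$.

(b) Suppose that $c=1$, that all variables are at least $-8$, and that $\min e\le4$. Then the absolute values of the partial derivatives in the slots and key entries sum to at least $1$.

(c) At every point and internal node, $A_3(t)$ or $1-A_2(t)$ vanishes with all its derivatives. Consequently, at each point, at most one node of each height owns a key in which $P$ has a nonzero partial derivative.

*Proof.* (a) The claim holds at leaves, and the range follows by induction. At an internal node, regard $P$ as a polynomial in $P_L$, $P_R$, the $A_i$, and $S$ or $Z$. Its derivatives in $A_2(u)$ and $A_1(u)$ are
$$A_3(t)P_R-\bar P_L\quad\text{and}\quad Z-28m.$$
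Both are nonpositive, the first because $A_3(t)>0$ forces $\bar P_L=\Delta_{h-1}$. The derivatives in all other arguments are nonnegative. Hence every term in the chain rule has the asserted sign. The vanishing statements hold for each building block, and so they hold for $P$.

(b) Since terms cannot cancel, it is enough to find one contribution of size $1$. A short leaf gets it from $S(e)$. A long leaf gets it from $S(e)$ if $\xi_n\ge2$, and from Lemma A.2(b) otherwise. At an internal node, consider the one or two keys that it owns.

- If each has minimum at most $2$, then $P_L$ has coefficient $1$. Induction applies to the left child, whose exit key is $t$.
- If each has minimum at least $4$, then $P_R$ has coefficient $1$. Induction applies to the right child.
- Otherwise, some owned key has $A_1=1$, and some owned key has an entry in $[-8,4]$. The term containing $S(t)$ or $Z$ then contributes at least $1$.

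(c) The function $A_3(t)$ vanishes to all orders if $\min t\le3$, and $1-A_2(t)$ does so otherwise. Thus only one child affects the derivatives at the point. The keys owned by a node occur only inside that node's function, which gives the second claim. ∎

### A.3 The hard instance

Fix integers $n\ge1$ and $J_1,J_2\ge0$. Put
$$J=J_1+J_2,\qquad T=n2^J,\qquad J'=\lceil\log_2T\rceil,\qquad m=\lceil2\log_2T\rceil+7.$$
Note that $J,J'\le m$.

Each key is assigned a block of $m$ coordinates, a scale $w\ge1$, and a *secret* $\sigma\in\{\pm1\}^m$. Its entries are $\sigma_jz_j/w$, where $z_j$ runs over the block. Each slot is assigned a block of $d_0$ coordinates, a scale, and a secret position in the block. Its value is the coordinate in that position divided by the scale. The number $d_0$ is chosen in Appendix A.4. Variables of min type use minimizing coordinates, and those of max type use maximizing coordinates. All secrets are independent and uniform.

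**The main tree** has long leaves, then $J_1$ levels of sum nodes, then $J_2$ levels of saddle nodes. All its blocks are disjoint. Slots have scale $n^{s/(s+1)}$, and keys owned at height $h$ have scale
$$w_h=2^{\min\{h,J_1\}/(s+1)}.$$
The exit key $e^\circ$ of the root has scale $1$. Let $\bar x,\bar y$ be the coordinates of all these blocks, divided by their scales, and let $\bar x_{\rm sl}$ be the part lying in slot blocks. With $R=6T^{1/r}$, set
$$\nu=H(\bar x_{\rm sl}/R,-\bar x_{\rm sl}/R)=\big(1+\|\bar x_{\rm sl}\|_r^r/R^r\big)^{1/r}-1,\qquad c=1-\alpha(\nu-2).$$
Denote the function at the root by $P$.

**The guard tree** has short leaves and $J'$ levels of saddle nodes. It uses new coordinates $x',y'$, and all its scales are $w_h=1$. The min keys owned at a given height share one block of $x'$, and the max keys share one block of $y'$. Their secrets remain independent. The exit key $e'$ of the root has its own block. Denote the function at the root by $P'$.

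Let $\Pi(v)=H(v-7\cdot\mathbf 1,-v-7\cdot\mathbf 1)$, and define
$$\phi=-P+\Pi(\bar x)-\Pi(\bar y)+H(\nu-1),$$
$$f=\Lambda\phi-(1-A_1(e^\circ))P'+\Pi(x')-\Pi(y').$$
The multiplier $\Lambda\le m^C$ is fixed in Lemma A.5. Let $z^*$ be the point at which all slots and key entries of the main tree equal $6$ and all other coordinates vanish. The number of maximizing coordinates is at most $m2^{J_2}+m^2$.

**Lemma A.4.** We have $\|\nabla^{s+1}P\|\le m^C$, and $\|\nabla^jP'\|\le m^C$ for $0\le j\le s+1$. Hence $\|\nabla^{s+1}f\|\le(\Lambda+1)m^C$.

*Proof.* We claim that, for a suitable constant $C_0$, a function $P_h$ at height $h$ in either tree satisfies
$$\|\nabla^jP_h\|\le\Delta_h\big(C_0m(h+1)/w_h\big)^j,\qquad0\le j\le s+1.\tag{1}$$
We use the following form of the Leibniz rule. If $\|\nabla^jg_1\|\le\kappa_1^j$ and $\|\nabla^jg_2\|\le\Delta\kappa_2^j$ for $0\le j\le s+1$, then $\|\nabla^j(g_1g_2)\|\le\Delta(\kappa_1+\kappa_2)^j$. In particular, $\|\nabla^jA_i\|\le(Cm/w)^j$ for a key of scale $w$.

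At a long leaf, the $j^{th}$ derivative of $M$ in the actual coordinates has norm at most $Cn^{j-1-js/(s+1)}\le C$. The derivatives of $c$ are bounded by Lemma A.1. Thus (1) holds for both kinds of leaves.

For the inductive step, note that $\Delta_{h-1}/w_{h-1}^j\le\Delta_h/w_h^j$. Indeed, the scale grows only at sum levels, where $w^j$ at most doubles and $\Delta$ at least doubles. By Lemma A.3(c), only one child contributes at a given point. Its coefficient has $j^{th}$ derivative at most $(Cm/w_h)^j$. The terms containing neither child have $j^{th}$ derivative at most $\Delta_h(Cm/w_h)^j$ for $j\ge1$. The total is at most
$$\Delta_h\big((C_0h+2C)m/w_h\big)^j,$$
with $C$ independent of $C_0$. Taking $C_0\ge2C$ proves (1), the case $j=0$ being Lemma A.3(a).

In the main tree, $\Delta_J\le Cm^22^{J_1}$ and $w_J^{s+1}=2^{J_1}$. In the guard tree, $\Delta_{J'}\le Cm^2$. This gives the first two bounds. The last follows from Lemma A.1 and the Leibniz rule, because all scales are at least $1$. ∎

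**Lemma A.5.** For some $\Lambda\le m^C$ that is independent of the secrets, $f$ satisfies the MVI condition at $z^*$.

*Proof.* For a function $g$ of all the coordinates, write
$$\Gamma g=\langle\nabla_xg,x-x^*\rangle-\langle\nabla_yg,y-y^*\rangle.$$
We must show that $\Gamma f\ge0$. We first prove that
$$\Gamma\phi\ge0\ \text{ everywhere},\qquad\Gamma\phi\ge\tfrac12\ \text{ wherever }\min e^\circ\le4.\tag{2}$$

A partial derivative of $\Pi$ is nonzero only at a coordinate of absolute value above $7$, and it has the sign of that coordinate. The scaled coordinates of $z^*$ have absolute value at most $6$. Hence
$$\Gamma\big(\Pi(\bar x)-\Pi(\bar y)\big)\ge\|\nabla\Pi(\bar x)\|_1+\|\nabla\Pi(\bar y)\|_1.$$
This is at least $1/2$ if some scaled coordinate has absolute value at least $8$.

Next, $\nu$ is convex in $x$ and $\nu(z^*)=\gamma<1$, so $\Gamma\nu\ge\nu-1$. It follows that $\Gamma c\le0$. It also follows that $\Gamma H(\nu-1)$ is nonnegative, and is at least $1/2$ when $\nu\ge2$.

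Finally, summing over the min variables $t$ and max variables $u$ of the main tree,
$$\Gamma(-P)=\sum_t\partial_tP\,(6-t)+\sum_u(-\partial_uP)(6-u)-\partial_cP\ \Gamma c.$$
By Lemma A.3(a), this is at least $\sum_t|\partial_tP|+\sum_u|\partial_uP|$. If all scaled coordinates lie in $(-8,8)$, $\nu<2$ and $\min e^\circ\le4$, then Lemma A.3(b) bounds it below by $1$. These cases prove (2).

Now let $g=(1-A_1(e^\circ))P'$. It vanishes near every point with $\min e^\circ>2$. A partial derivative of $A_1$ is nonzero only at an entry in $[1,2]$, so $|\Gamma A_1(e^\circ)|\le Cm$. A partial derivative of $P'$ is nonzero only at a coordinate in $[-9,9]$, and the guard has at most $3m^2$ coordinates. Lemma A.4 therefore gives $|\Gamma g|\le m^{C}$.

Let $\Lambda$ be twice this bound. Since $\Gamma(\Pi(x')-\Pi(y'))\ge0$, (2) gives $\Gamma f\ge0$. Every term of $f$ has zero gradient at $z^*$, so $F(z^*)=0$. ∎

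**Lemma A.6.** If $\min e^\circ\le0$ and $\min e'\le0$, then $\|F(z)\|_{p^*}\ge1/(6m^2)$.

*Proof.* At such a point, the gradient of $f$ in $(x',y')$ is that of $-P'+\Pi(x')-\Pi(y')$. By Lemma A.3(c), at most one key contributes to each coordinate of $\nabla P'$. Sharing blocks thus causes no cancellation.

The function $-P'$ and the penalty can both contribute to a coordinate only if the corresponding key entry lies in $(-9,-7)$. There both are nonincreasing in an entry of min type, and both are nondecreasing in an entry of max type. They do not cancel either.

If some guard coordinate has absolute value at least $8$, the gradient has $\ell_1$ norm at least $1/2$ by Lemma A.1. Otherwise its $\ell_1$ norm is at least $1$ by Lemma A.3(b). One of its at most $3m^2$ coordinates therefore has absolute value at least $1/(6m^2)$. ∎

### A.4 Hiding the secrets

A point *hits* the secret of a key $t$ if $\min t>0$. It hits the secret of a slot $\xi$ if $\nu\le3$ and $|\xi|>1/(4n)$.

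When $\nu\le3$, we have $\|\bar x_{\rm sl}\|_r\le4R$. At most $(16nR)^r$ scaled slot coordinates then exceed $1/(4n)$ in absolute value. We take $d_0=\lceil2^m(16nR)^r\rceil$, so that a fixed point hits any given secret with probability at most $2^{-m}$.

**Lemma A.7.** With probability at least $0.9$, an algorithm making fewer than $T$ queries returns a point with $\min e^\circ\le0$ and $\min e'\le0$.

*Proof.* We list the secrets of a subtree recursively. A leaf lists its slots in order, if it has any, and then its exit key. An internal node takes the list of its left child, which ends with $t$. It then appends $u$, if present, and the list of its right child. The two complete lists each have at least $T$ entries, and together they have at most $7T$. They end with $e^\circ$ and $e'$.

Fix a position $i$ in the list of a subtree. We construct a function $P^{[i]}$ that involves no secret after position $i$. It agrees with $P$ near every point that hits no secret in position $i$ or later.

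- If $i$ is the exit key of a leaf, take $P^{[i]}=P$.
- If $i$ is a slot of a leaf, drop the term containing $S(e)$ and delete the later slots from $M$. When $\nu>3$, both functions vanish nearby. Otherwise $\alpha(\xi_n-1)$ vanishes nearby and Lemma A.2(c) applies.
- If $i$ is in the list of the left child, the keys owned by the node are not hit. Nearby, $P$ equals $P_L$ plus a known constant. Use $P_L^{[i]}$ plus that constant.
- If $i$ is the key $u$, replace $A_1(u)$ and $A_2(u)$ by zero. This removes $P_R$.
- If $i$ is in the list of the right child, replace $P_R$ by $P_R^{[i]}$.

For $i\le T$, apply this to both trees and replace $A_1(e^\circ)$ by zero. The resulting function $f^{[i]}$ depends only on the first $i$ secrets of each list.

Pad the algorithm so that its output is its $T^{th}$ query. Simulate it by answering query $i$ from $f^{[i]}$. In the simulation, query $i$ is independent of all secrets in positions $i$ and later. The probability that, for some $i$, query $i$ hits one of these is at most $7T^22^{-m}<0.1$. Outside this event, the real and simulated runs coincide, and the output hits neither $e^\circ$ nor $e'$. ∎

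### A.5 Proof of Theorem 3.1

The sequence $2^{J-h}w_h^p$ is geometric for $0\le h\le J_1$ and decreases afterwards. Hence
$$\|z^*\|_p^p\le6^p\Big(n^{\frac{sp}{s+1}}T+m+2m\sum_{h=1}^J2^{J-h}w_h^p\Big)\le m^C\max\Big\{n^{\frac{sp}{s+1}}T,\ 2^{J_2+\frac{pJ_1}{s+1}}\Big\}.\tag{3}$$

Let $W=N/\log^{C_1}N$, with $C_1$ chosen below. Choose $C_2\ge1$ so that $m\le C_2\log N$ whenever $T\le N^p$. We assume that $N$ is large and $k\ge2C_2^2\log^2N$. With $q=\min\{1,(s+1)/p\}$, direct calculation gives
$$\beta-q=(1-q)\frac{s+1}{ps+s+1}.$$
Choose the parameters as follows:

- $K=2^{J_2}$ is the largest power of two not exceeding $\min\{k/(2C_2\log N),W^p\}$.
- With $Y=W^p/K\ge1$, the number $2^{J_1}$ is the largest power of two not exceeding $Y^q$.
- $n=\lfloor Y^{\beta-q}\rfloor$.

Then $n^{1+sp/(s+1)}\le Y^{1-q}$ and $2^{pJ_1/(s+1)}\le Y$. Both terms in the maximum in (3) are therefore at most $KY=W^p$. In particular $T\le N^p$, so there are at most $mK+m^2\le k$ maximizing coordinates. Moreover,
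$$T\ge\tfrac14KY^\beta=\tfrac14K^{1-\beta}W^{p\beta}.$$

By Lemmas A.4 and A.5, every choice of secrets gives an MVI instance with smoothness constant $L_0\le m^C$ and radius $D_0\le m^CW$. By Lemmas A.6 and A.7, an algorithm with fewer than $T$ queries fails to reach accuracy $\epsilon_0=1/(7m^2)$ with probability at least $0.9$. By averaging, this holds for some fixed choice of secrets.

Finally, $D_0(L_0/\epsilon_0)^{1/s}\le m^CW\le N$ once $C_1$ is large enough. Rescaling gives $\mathcal Q_{s,p}(k,N)\ge T$, and substituting $K$ and $W$ completes the proof. ∎

## B Proofs for the Upper Bounds

### B.1 Supporting lemmas

Assume the hypotheses of Theorem 4.1 with $L=1$. Define
$$\Phi(x,v)=\max_y\{f(x,y)-\|y-v\|_2^2\},\qquad\pi(x)=3(\|x\|_p-D)_+^2,\qquad\Psi=\Phi+\pi.$$
The inner problem is strongly concave. Its maximizer $\hat y$ is the fixed point of the $\frac12$-contraction $y\mapsto v+\frac12\nabla_yf(x,y)$. By Danskin's theorem, $\nabla\Phi(x,v)=\nabla f(x,\hat y)$.

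**Lemma B.1.**

(a) For all $z,h$, we have $\Psi(z+h)\le\Psi(z)+\langle\nabla\Psi(z),h\rangle+\frac\lambda2\|h\|_{p,2}^2$.

(b) We have $\Psi(0)-\Psi(z^*)\le\frac32D^2$. If $\|v\|_2\le D$, then $\Psi(x,v)-\Psi(z^*)\ge-18D^2$.

(c) With $(a,b)=\nabla\Psi(x,v)$ and $G=\|\nabla\Phi(x,v)\|_{p^*,2}$,
$$\langle a,x-x^*\rangle+\langle b,y^*-v\rangle\ge\tfrac1{24}G^2-\tfrac16\|a\|_{p^*}^2.$$

*Proof.* (a) The fixed-point equation gives $\|\hat y-\hat y'\|_2\le\|x-x'\|_p+2\|v-v'\|_2$. Hence $\nabla\Phi$ is Lipschitz with constant $\sqrt6\le3$. The function $\pi$ is $C^1$ and vanishes on the ball of radius $D$. Outside the ball, $\nabla^2\pi\preceq3\nabla^2\|x\|_p^2$, so $\nabla^2\pi[h,h]\le6(p-1)\|h\|_p^2$. The two constants sum to at most $\lambda$.

(b) Since $\nabla\Phi(z^*)=0$, we have $|\Phi(z)-\Phi(z^*)|\le\frac32\|z-z^*\|_{p,2}^2$. This gives the first bound. For the second, use $\frac32\|x-x^*\|_p^2\le\pi(x)+12D^2$ and $\frac32\|v-y^*\|_2^2\le6D^2$.

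(c) Let $g=\nabla\pi(x)$. Then $\hat y=v+b/2$ and $G^2=\|a-g\|_{p^*}^2+\|b\|_2^2$. Condition (A1) at $(x,\hat y)$ gives
$$\langle a-g,x-x^*\rangle+\langle b,y^*-v\rangle\ge\tfrac12\|b\|_2^2-\tfrac1{24}G^2.$$
Because $\|x^*\|_p\le D$, we also have
$$\langle g,x-x^*\rangle\ge\tfrac16\|g\|_{p^*}^2\ge\tfrac1{12}\|a-g\|_{p^*}^2-\tfrac16\|a\|_{p^*}^2.$$
Adding the two inequalities proves the claim. ∎

**Lemma B.2.** Let $\theta>0$ and $T\ge1$. Let $w^+$ minimize $\theta\langle g,\cdot\rangle+D^{2-p}\omega(\cdot,w)$ over the $\ell_p$ ball of radius $D$. For every $x^*$ in that ball,
$$\theta\langle g,w-x^*\rangle\le D^{2-p}\big(\omega(x^*,w)-\omega(x^*,w^+)\big)+\tfrac14\theta^2T^{1-2/p}\|g\|_{p^*}^2+\frac{4D^2}T.$$

*Proof.* Integrating the scalar inequality $(|a|^{p-2}a-|b|^{p-2}b)(a-b)\ge2^{2-p}|a-b|^p$ gives $\omega(w^+,w)\ge2^{2-p}\|w^+-w\|_p^p$. Put $\zeta=\|w^+-w\|_p/(2D)$. By the three-point inequality, the left side is at most the stated difference of divergences plus
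$$2\theta D\zeta\|g\|_{p^*}-4D^2\zeta^p\le\tfrac14\theta^2T^{1-2/p}\|g\|_{p^*}^2+4D^2\big(T^{2/p-1}\zeta^2-\zeta^p\big).$$
The last parenthesis is nonpositive if $\zeta\ge T^{-1/p}$, and is at most $1/T$ otherwise. ∎

### B.2 Proof of Theorem 4.1

Consider the potential
$$V_t=\Psi(x_t,v_t)-\Psi(z^*)+100\|v_t-y^*\|_2^2+D^{2-p}\omega(x^*,w_t).$$
Fix $t$ and condition on the past. Write $(a,b)=\nabla\Psi(\xi_t,v_t)$ and $G_t=\|\nabla\Phi(\xi_t,v_t)\|_{p^*,2}$.

The analysis requires the penalty $\pi$ to enter the $x$-updates. Accordingly, **the vector used in Steps 3 and 4 of Algorithm 1 is to be read as**
$$\tilde a_t=\nabla_xf(\xi_t,y_t)+\nabla\pi(\xi_t).$$
The display of Step 2 omits the second term, which is known explicitly, costs no query, and vanishes when $\|\xi_t\|_p\le D$. Theorem 4.1 is proved for the algorithm with this term included.

Let $\delta=\|(\tilde a_t-a,\tilde b_t-b)\|_{p^*,2}$. The contraction in Step 2 gives $\delta\le2^{-I}G_t$. Hence
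$$T\delta^2\le\eta G_t^2,\qquad\|\tilde b_t\|_2\le\|F(\xi_t,y_t)\|_{p^*,2}\le2G_t.\tag{4}$$

*Interpolation.* Let $\psi(\tau)=\Psi(w_t+e^{-\theta\tau}(x_t-w_t),v_t)$. Integration by parts gives $\mathbb E\psi(\tau_t)-\psi(0)=\mathbb E\psi'(\tau_t)$. That is,
$$\mathbb E\,\Psi(\xi_t,v_t)-\Psi(x_t,v_t)=-\theta\,\mathbb E\langle a,\xi_t-w_t\rangle.\tag{5}$$

*Descent.* The step $h=x_{t+1}-\xi_t$ satisfies $\|h\|_p=\|\tilde a_t\|_{p^*}/\lambda$ and $\langle\tilde a_t,h\rangle+\frac\lambda2\|h\|_p^2=-\|\tilde a_t\|_{p^*}^2/(2\lambda)$. Also, $\|v_{t+1}-v_t\|_2\le2\eta G_t$ and $2\lambda\eta\le1$. Lemma B.1(a) and Young's inequality give
$$\Psi(x_{t+1},v_{t+1})-\Psi(\xi_t,v_t)\le-\frac{\|\tilde a_t\|_{p^*}^2}{4\lambda}+\frac{\delta^2}\lambda+3\eta G_t^2.\tag{6}$$

*Ascent.* The projection is nonexpansive, $200\eta=\theta$ and $400\eta\le1$. Therefore
$$100\|v_{t+1}-y^*\|_2^2-100\|v_t-y^*\|_2^2\le-\theta\langle b,y^*-v_t\rangle+2\theta D\delta+\eta G_t^2.\tag{7}$$

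*Mirror step.* Since $\frac14\theta^2T^{1-2/p}\le1/(8\lambda)$, Lemma B.2 gives
$$D^{2-p}\big(\omega(x^*,w_{t+1})-\omega(x^*,w_t)\big)\le-\theta\langle a,w_t-x^*\rangle+2\theta D\delta+\frac{\|\tilde a_t\|_{p^*}^2}{8\lambda}+\frac{4D^2}T.\tag{8}$$

Adding (5)–(8) and applying Lemma B.1(c) at $(\xi_t,v_t)$, we obtain
$$\mathbb E[V_{t+1}-V_t]\le\mathbb E\Big[-\frac\theta{24}G_t^2+\frac\theta6\|a\|_{p^*}^2-\frac{\|\tilde a_t\|_{p^*}^2}{8\lambda}+4\eta G_t^2+\frac{\delta^2}\lambda+4\theta D\delta\Big]+\frac{4D^2}T.$$
We have $\|a\|_{p^*}^2\le2\|\tilde a_t\|_{p^*}^2+2\delta^2$ and $\theta/3\le1/(8\lambda)$, so the terms in $\tilde a_t$ have a nonpositive sum. By (4), the terms in $\delta$ sum to at most
$$\delta^2+D\delta\le2T\delta^2+D^2/T\le2\eta G_t^2+D^2/T.$$
Since $\theta/24-6\eta\ge\theta/100$,
$$\mathbb E[V_{t+1}-V_t]\le-\frac\theta{100}\mathbb EG_t^2+\frac{5D^2}T.$$

Lemma B.1(b) gives $V_0\le103D^2$ and $V_T\ge-18D^2$. Summing over $t$ and using (4),
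$$\mathbb E\|F(z_{\rm out})\|_{p^*,2}^2\le\frac4T\sum_{t<T}\mathbb EG_t^2\le\frac{400\cdot126\,D^2}{\theta T}=O\big(pD^2T^{-\frac12-\frac1p}\big).$$
Each iteration makes $I+1$ evaluations of $F$. Undoing the normalization $L=1$ proves the theorem. ∎

### B.3 Proof of Proposition 3.2

We use a regularized Taylor step of the kind used by Vyas and Bullins (2026). At a point $w$, choose $u$ with
$$\mathcal T_{s-1}(w+u;w)+\frac{2L}{(s+1)!}\nabla\|u\|_p^{s+1}=0.$$
The left side is continuous and has positive inner product with $u$ for large $u$, so a solution exists by Brouwer's theorem. Let $g=F(w+u)$. By (A2),
$$\|g\|_{p^*}\le\frac{3L}{s!}\|u\|_p^s,\qquad\langle g,-u\rangle\ge\frac L{s!}\|u\|_p^{s+1}.$$
If $\|g\|_{p^*}>\epsilon$, then $\|u\|_p\ge D/(3N)$. The MVI condition then gives $\langle g/\|g\|_{p^*},w-z^*\rangle\ge D/(9N)$.

Starting from $w=0$, apply the update of Lemma B.2 to these normalized vectors, with $\theta=DT^{1/p-1}$. The lemma bounds the sum of the first $T$ inner products by $6DT^{1-1/p}$. If no $\epsilon$-stationary point has been found, then $T\le(54N)^p$.

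For $k=0$ we follow Birgin et al. (2017). Choose $u$ to minimize the degree-$s$ Taylor polynomial of $f$ plus $\frac{2L}{(s+1)!}\|u\|_p^{s+1}$, and move to $w+u$. This $u$ solves the equation above, and the step lowers $f$ by at least $\frac L{(s+1)!}\|u\|_p^{s+1}$. Comparing with $u=z^*$ shows that, after the first step from $0$, we have $f\le f(z^*)+\frac{3L}{(s+1)!}D^{s+1}$. Integrating the MVI condition along rays gives $f\ge f(z^*)$ everywhere. Hence at most $3(3N)^{s+1}$ further steps can end at a point that is not $\epsilon$-stationary. ∎
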